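\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[2]

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\1}[1]{\mathbf{1}[#1]}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title[The Cost of Exact Minimaxity]{The Cost of Exact Minimaxity in High-Dimensional Normal Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $p\times p$ normal covariance matrix is estimated from $n$ observations under Haff's invariant quadratic loss or Stein's loss, with $C(\log n)^{3/2}\le p\le cn$ and $c<1$. We prove that for every positive semidefinite estimator there is an exactly minimax estimator whose risk is larger by at most a factor $1+O((\log n)^{3/4}p^{-1/2})$ and an additive $n^{-10}$. No smoothness or equivariance is assumed. Minimaxity holds at the given $n$ and $p$, over all covariance matrices. The risk comparison holds at every covariance matrix that has two eigenvalues within a factor $n^{10}$ of each other. We show that the comparison cannot be extended to all covariance matrices, and that under Haff's loss it fails for $p>n$. The main proof is an existence argument. For large $p$ proportional to $n$ we also give an explicit version, which holds out a small fraction of the sample.
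\end{abstract}

\maketitle

\section{Introduction}\label{sec:I}

Two kinds of improvement on the sample covariance matrix $S$ are available. The first comes from decision theory. Under the classical invariant losses $S$ is not minimax. Minimax estimators were found by \citet{JamesStein61} and \citet{OlkinSelliah77}, and improved by \citet{Sharma83}, \citet{Takemura84}, \citet{Dey85}, \citet{Perron92} and \citet{Sheena02}, among others. These beat $S$ whatever the truth is, in finite samples. The second kind is designed for high dimensions, and includes banding \citep{Bickel08}, the graphical lasso \citep{Friedman08}, shrinkage in the spiked model \citep{Donoho18} and nonlinear or hierarchical Bayes shrinkage \citep{LedoitWolf18,Yekutieli26}. These methods can be better than $S$ by an order of magnitude. Their guarantees, where available, are asymptotic or require the truth to have some structure.

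One would like to have both properties. \citet{ChetelatWells14} pursue this for the spiked model. They use an unbiased estimate of the Haff risk to choose between spiked corrections of $S$ and $S$ itself. In their simulations the result is far better than $S$ under spikedness and no worse elsewhere, and they suggest it as a general-purpose estimator. Their theorems concern the noise level and the eigenvalues, and the behavior of the covariance risk is left open. Their proposal raises a question that applies to every structure. How much of the performance of a given estimator must be given up to make it safe?

We take safety in its strong classical sense of exact minimaxity, and show that in high dimensions almost nothing is given up. Suppose the data are normal, $C(\log n)^{3/2}\le p\le cn$ with $c<1$, and the loss is Haff's or Stein's. Write $R$ for the risk and $M$ for the minimax risk. Then for every positive semidefinite estimator $\hat\Sigma$ there is an estimator $\tilde\Sigma$ with
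\[
R(\tilde\Sigma,\Sigma)<M,\qquad
R(\tilde\Sigma,\Sigma)\le\Big(1+C\frac{(\log n)^{3/4}}{\sqrt p}\Big)R(\hat\Sigma,\Sigma)+n^{-10}.
\]
The first inequality holds for all $\Sigma$. The second holds unless every ratio of consecutive eigenvalues of $\Sigma$ exceeds $n^{10}$. Since the comparison is multiplicative, it preserves rates and leading constants even when the risk of $\hat\Sigma$ is of much smaller order than $M$.

The closest earlier work that we know of concerns normal means. \citet{George86} obtains minimax estimators that shrink toward finitely many points or subspaces, and \citet{Bhagwat26} study proper Bayes versions. Their minimaxity comes from superharmonic marginal densities, or square roots of them. Estimators computed from the same data have been aggregated when they are projections \citep{LeungBarron06} or affine \citep{DalalyanSalmon12,Bellec18}, again by way of unbiased risk estimates. Those methods need the candidates to have a special form, and an arbitrary estimator need not have any unbiased risk estimate. Our question is also a form of the restricted Bayes problem of \citet{HodgesLehmann52}, in the extreme case where no increase of the maximum risk is allowed.

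Our approach is as follows. By the minimax theorem, it is enough to consider priors that mix two classes of covariance matrices: those where $\hat\Sigma$ has to be matched, and those where $M$ has to be matched. We show that being told the class is nearly worthless to a Bayesian. For the posterior mean of $\Sigma^{-1}$ this follows from an identity in the spirit of the relation between information and mean squared error of \citet{Guo05}. Haff's loss also involves posterior second moments, and needs a second integration by parts. Small errors remain, and exact minimaxity tolerates none. They are paid for by the gain from averaging the triangular minimax estimator over rotations, a device of \citet{Sharma83} and \citet{Takemura84} for which we prove a quantitative bound.

Section \ref{sec:C} gives the setting and the main theorem. Section \ref{sec:P} draws consequences and shows which restrictions are needed. Section \ref{sec:A} treats the spiked model and gives an explicit version of the construction. Comments are in Section \ref{sec:D}, and all proofs are in Section \ref{sec:L}.

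\medskip
\noindent\textit{Notation.}
For matrices, $\langle A,B\rangle=\tr(A'B)$, $\|A\|$ is the Frobenius norm and $\op{A}$ is the spectral norm. Eigenvalues are listed in decreasing order, and inequalities between symmetric matrices refer to the semidefinite order. The matrix $U\wedge b$ is obtained from $U$ by lowering to $b$ every eigenvalue above $b$. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. Unless stated otherwise they depend only on $c$.

\section{Construction}\label{sec:C}

Let $X_1,\dots,X_n$ be independent $\mathrm N_p(0,\Sigma)$ vectors with $\Sigma>0$, and let $S=n^{-1}\sum_iX_iX_i'$ have eigenvalues $l_1\ge\dots\ge l_p$. Fix $c\in(0,1)$. Except in Propositions \ref{prop:NET} and \ref{prop:SING}, we assume $2\le p\le cn$. An \emph{estimator} is any measurable, possibly randomized, function of the sample with positive semidefinite values. The loss is one of
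\[
L_H(\hat\Sigma,\Sigma)=\tr(\hat\Sigma\Sigma^{-1}-I)^2,\qquad
L_S(\hat\Sigma,\Sigma)=\tr(\hat\Sigma\Sigma^{-1})-\log\det(\hat\Sigma\Sigma^{-1})-p,
\]
called Haff's and Stein's loss. We do not divide by $p$. Both losses are convex in $\hat\Sigma$. The risk is $R(\hat\Sigma,\Sigma)$, and $M=\inf_{\hat\Sigma}\sup_{\Sigma>0}R(\hat\Sigma,\Sigma)$.

Write $nS=TT'$ with $T$ lower triangular with positive diagonal. For diagonal $D$ the estimator
\begin{equation}\label{eq:tri}
\hat\Sigma_T(S)=TDT'
\end{equation}
has constant risk. For the best $D$, which we use from now on, this risk is $M$ \citep{Kiefer57,JamesStein61,OlkinSelliah77}. The same is then true of $\hat\Sigma_\Gamma=\Gamma\hat\Sigma_T(\Gamma'S\Gamma)\Gamma'$ for each orthogonal $\Gamma$. Draw $\Gamma_1,\Gamma_2$ independently from Haar measure and put
\[
\bar\Sigma=\tfrac12(\hat\Sigma_{\Gamma_1}+\hat\Sigma_{\Gamma_2}).
\]
By convexity $\bar\Sigma$ improves on \eqref{eq:tri}. The size of the improvement is governed by the following quantity.

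\begin{defn}
For $\Sigma>0$, let $\omega(\Sigma)=\max_{1\le k<p}\lambda_{k+1}(\Sigma)/\lambda_k(\Sigma)$.
\end{defn}

\begin{prop}\label{prop:GAIN}
If $C\log n\le p\le cn$, then under either loss $\kappa p^2/n\le M\le Cp^2/n$, and
\[
R(\bar\Sigma,\Sigma)\le M-\kappa n^{-4}\omega(\Sigma)\qquad\text{for all }\Sigma>0.
\]
\end{prop}

This margin is very small, but it is enough for the main result.

\begin{thm}\label{thm:MAIN}
For each $c\in(0,1)$ there is a constant $C_0$ with the following property. Let $2\le p\le cn$ and $s\ge\log n$, and suppose that
\[
\epsilon=C_0\,s^{3/4}p^{-1/2}\le1.
\]
Fix Haff's or Stein's loss. Then for every estimator $\hat\Sigma$ there is a positive definite, nonrandomized estimator $\tilde\Sigma=\tilde\Sigma(S)$ such that
\begin{align}
R(\tilde\Sigma,\Sigma)&<M&&\text{for all }\Sigma>0,\label{eq:safe}\\
R(\tilde\Sigma,\Sigma)&\le(1+\epsilon)R(\hat\Sigma,\Sigma)+e^{-s}&&\text{whenever }\omega(\Sigma)\ge e^{-s}.\label{eq:match}
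\end{align}
If $\hat\Sigma$ is orthogonally equivariant, $\tilde\Sigma$ can be chosen to be so as well.
\end{thm}

The statement in the introduction is the case $s=10\log n$. The constant does not depend on $\hat\Sigma$, and both estimators use all $n$ observations. By \eqref{eq:safe}, $\tilde\Sigma$ is minimax and has strictly smaller risk everywhere than $S$, than every multiple of $S$, and than \eqref{eq:tri}.

\section{Properties}\label{sec:P}

The condition in \eqref{eq:match} is mild. It holds if $\Sigma$ has a repeated eigenvalue. Since $\omega(\Sigma)^{p-1}\ge\lambda_p/\lambda_1$, it also holds if the condition number of $\Sigma$ is at most $n^{p-1}$. It therefore covers spiked models with spikes of any size and at least two noise eigenvalues, and the usual well-conditioned banded, sparse and graphical models.

Suppose $p/(\log n)^{3/2}\to\infty$ and $p\le cn$. Then any upper bound on Haff or Stein risk over such a model, if it is not smaller than a fixed power of $1/n$, is attained to a factor $1+o(1)$ by an estimator that is exactly minimax over all $\Sigma$. If one estimator adapts to many such models, so does its minimax counterpart.

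There is also a Bayesian reading. Under the assumptions of Theorem \ref{thm:MAIN}, integrating \eqref{eq:match} against any prior $\pi$ supported on $\{\omega\ge e^{-s}\}$ gives
\[
\inf_{\tilde\Sigma\text{ minimax}}\int R(\tilde\Sigma,\Sigma)\,d\pi\le(1+\epsilon)\inf_{\hat\Sigma}\int R(\hat\Sigma,\Sigma)\,d\pi+e^{-s}.
\]
So the conflict between the Bayes and minimax criteria nearly disappears, uniformly over these priors.

It is known that minimaxity constrains an estimator where the population eigenvalues are infinitely dispersed \citep{TakemuraSheena05}. The next result shows that some matrices do have to be excluded from \eqref{eq:match}.

\begin{prop}\label{prop:NET}
Let $n\ge p+8$ and $\eta>0$, and fix either loss. There are a set $\Theta$ of covariance matrices and an estimator with risk at most $\eta$ on $\Theta$, such that every minimax estimator $\tilde\Sigma$ has $\sup_{\Sigma\in\Theta}R(\tilde\Sigma,\Sigma)=M$.
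\end{prop}

\citet[Section 5]{ChetelatWells14} hope to extend their approach to $p>n$, where it would give an estimator that is both robust and invertible. If robustness is to mean bounded Haff risk, no method can do this.

\begin{prop}\label{prop:SING}
Let $p>n$. An estimator whose Haff risk is bounded over $\Sigma>0$ has rank at most $n$ almost surely. Its Haff risk is therefore at least $p-n$ at every $\Sigma$.
\end{prop}

The Haff risk of $S$ is $p(p+1)/n$, so this applies to all minimax estimators. On the other hand, $p^{-1}\tr(S)I$ has Haff risk $2/n$ at $\Sigma=I$. Thus Theorem \ref{thm:MAIN} does not extend to $p>n$ under Haff's loss.

\section{Application}\label{sec:A}

\subsection{Example}
Call $\Sigma$ spiked of rank $r$ if $\Sigma-\sigma^2I$ is positive semidefinite of rank $r$ for some $\sigma^2>0$. Put $a_\pm=(1\pm c^{-1/4}\sqrt{p/n})^2$ and
\[
\hat r=\#\{i:l_i>(a_+/a_-)l_p\},\qquad\hat\sigma^2=\frac1{p-\hat r}\sum_{i>\hat r}l_i.
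\]
Let $\hat\Sigma$ be $S$ with its last $p-\hat r$ eigenvalues replaced by $\hat\sigma^2$. Applying Theorem \ref{thm:MAIN} to it gives an estimator with the two properties sought by \citet{ChetelatWells14}.

\begin{prop}\label{prop:SPIKE}
Let $C(\log n)^{3/2}\le p\le cn$ and fix either loss. There is an orthogonally equivariant estimator whose risk is less than $M$ at every $\Sigma>0$, and at most $C(rp+1)/n$ at every spiked $\Sigma$ of any rank $r\le p-2$.
\end{prop}

The estimator does not depend on $r$ or $\sigma^2$, and the spikes may be subcritical, equal or arbitrarily large.

\subsection{An explicit version}
Theorem \ref{thm:MAIN} does not supply an algorithm. When $p$ is proportional to $n$ there is a simple one, if $m=\lfloor\eta n\rfloor$ observations can be held out. Let $\hat\Sigma$ and the sample covariance matrix $S_1$ be computed from the first $n-m$ observations, and let $u>0$ be a small constant.

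\begin{enumerate}
\item Truncate the eigenvalues of $S_1^{-1/2}\hat\Sigma S_1^{-1/2}$ to $[u,1/u]$, and transform back to obtain $\check\Sigma$.
\item The loss of $\check\Sigma$ is $\tr f(\check\Sigma^{-1/2}\Sigma\check\Sigma^{-1/2})$, where $f(y)$ is $(1/y-1)^2$ or $1/y+\log y-1$. Choose a polynomial $\sum_kq_ky^k$ within $u^2$ of $f$ on $[u^2,u^{-2}]$. Let $K=(X_i'\check\Sigma^{-1}X_j)$, indexed by the held-out observations, and let $K_+$ be its strictly upper triangular part. Using the moment estimators of \citet{KongValiant17}, put
\[
\hat L=q_0p+\sum_{k\ge1}q_k\binom mk^{-1}\tr(K_+^{k-1}K).
\]
\item Set $\tilde\Sigma=\check\Sigma$ if $\hat L\le(1-3u)M$ and $\omega(S)\ge n^{-2}$. Otherwise set $\tilde\Sigma=\bar\Sigma$, computed from all $n$ observations.
\end{enumerate}

Apart from one evaluation of $\hat\Sigma$, this takes a number of matrix products and factorizations that does not grow with $n$.

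\begin{thm}\label{thm:ALG}
Fix either loss, $0<c_1<c<1$ and $0<\eta<(1-c)/2$. There are $u$ and $n_0$, depending only on $c_1,c,\eta$, such that for $n\ge n_0$, $c_1n\le p\le cn$ and every estimator $\hat\Sigma$ based on $n-m$ observations, the procedure above satisfies $R(\tilde\Sigma,\Sigma)<M$ for all $\Sigma>0$, and
\[
R(\tilde\Sigma,\Sigma)\le(1+\eta)R(\hat\Sigma,\Sigma)+n^{-10}\qquad\text{whenever }\omega(\Sigma)\ge1/n.
\]
\end{thm}

Here $M$ is still the minimax risk for all $n$ observations. Theorem \ref{thm:ALG} does not imply Theorem \ref{thm:MAIN}, because nothing guarantees that the risk of an arbitrary estimator can be nearly reproduced from fewer observations.

\section{Comments}\label{sec:D}

For normal data with $(\log n)^{3/2}\ll p\le cn$, exact minimaxity under the two classical invariant losses puts almost no constraint on a risk function, away from extremely dispersed spectra. One consequence is that minimaxity does little to single out a good estimator. Another is that a good estimator loses little by being required to be minimax.

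The results have limits. The estimator $\tilde\Sigma$ depends on the loss, and we say nothing about the Frobenius loss, whose minimax risk over all $\Sigma$ is infinite. Normality is used throughout. The constants are not optimized and deteriorate as $c\to1$, so the dimension required may be large. We do not know the best order of $\epsilon$. Finally, we have not analyzed the particular estimator of \citet{ChetelatWells14}, and we do not claim that it dominates $S$.

\section{Technical Results and Proofs}\label{sec:L}

\subsection{Proofs for Section \ref{sec:C}}

In this subsection $\log n\le s\le\kappa p$, and
\[
\tau=e^{-s}\le1/n,\qquad v=p^2/n.
\]
For Proposition \ref{prop:GAIN} we take $s=\log n$. In Theorem \ref{thm:MAIN}, a large $C_0$ forces $s\le\kappa p$ and makes $p$ and $n$ as large as we need.

Let $g=S^{1/2}\Gamma_0$, with $\Gamma_0$ an independent Haar orthogonal matrix. Then $gg'=S$, so $g$ is sufficient. Put
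\[
A=g'\Sigma^{-1}g,\qquad\xi=A-I.
\]
The density of $g$ with respect to Haar measure on $GL_p(\mathbb R)$ is
\begin{equation}\label{eq:dens}
f_\Sigma(g)=\text{const}\cdot(\det A)^{n/2}e^{-n\tr(A)/2}.
\end{equation}
For every $\Sigma$, the matrix $A$ is distributed as $Z'Z/n$ with $Z$ an $n\times p$ standard normal matrix. If an estimator is written as $gUg'$, its loss is
\[
L(U)=\tr(UA-I)^2\qquad\text{or}\qquad L(U)=\tr(UA)-\log\det(UA)-p.
\]
Define $\ell=\tr\xi-\log\det A$, $J=\|\xi\|^2-\frac{p+1}n\tr A$, and
\[
\zeta=1+\op{A}+\op{A^{-1}}+\frac{\|\xi\|}{\sqrt v}+\frac n{p\sqrt s}\big(|J|+|\ell-\E\ell|\big).
\]
Each ratio $l_k/\lambda_k(\Sigma)$ lies between the extreme eigenvalues of $A$, so
\begin{equation}\label{eq:omega}
\zeta^{-2}\omega(\Sigma)\le\omega(S)\le\zeta^2\omega(\Sigma).
\end{equation}

We use three standard Gaussian facts.
\begin{itemize}
\item[(G1)] The singular values of $Z$ are all within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \citep{DavidsonSzarek01}.
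\item[(G2)] For $t\ge1$ and $n\ge p+4$, $\PP\big(\op{A^{-1}}^{1/2}\ge\frac{en}{n-p+1}t\big)\le t^{-(n-p+1)}$ \citep[Proposition 10.4]{Halko11}.
\item[(G3)] For a Sobolev function $F$ of a standard normal vector and $q\ge2$, $\|F-\E F\|_{L^q}\le C\sqrt q\,\big\||\nabla F|\big\|_{L^q}$ \citep{Pisier86}.
\end{itemize}

\begin{lem}\label{lem:TAIL}
There is a constant $b\ge1/(1-c)$, depending only on $c$, such that $\E\big[\zeta^{40}\1{\zeta>b}\big]\le\tau^{200}$.
\end{lem}

\begin{proof}[\bf Proof]
Let $q=40+200s$, which is a small multiple of $p$ at most. By (G1) and (G2), the variables $\op A$, $\op{A^{-1}}$ and $\|\xi\|/\sqrt v$ are bounded by $C$ in $L^{2q}$. We have $\E J=0$, and the gradients with respect to $Z$ are
\[
\nabla J=\frac4nZ\xi-\frac{2(p+1)}{n^2}Z,\qquad\nabla\ell=\frac2nZA^{-1}\xi.
\]
Both have norm at most $Cp/n$ in $L^q$. By (G3), $\|\zeta\|_{L^q}\le C$. The expectation in the lemma is then at most $C^{40}(C/b)^{200s}$, and a large $b$ gives the claim.
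\end{proof}

\begin{lem}\label{lem:TRI}
Under either loss, the entries of $D$ satisfy
\[
\kappa\le nd_j\le\frac1{1-c},\qquad d_{j+1}-d_j\ge\kappa n^{-2}.
\]
The loss $L_T$ of \eqref{eq:tri} satisfies $\PP_\Sigma(L_T<\kappa v)\le2\tau^{200}$ for all $\Sigma$.
\end{lem}

\begin{proof}[\bf Proof]
The law of $L_T$ does not depend on $\Sigma$, so take $\Sigma=I$. Put $a_j=n+p-2j+1$. For Stein's loss $d_j=1/a_j$, and the bounds on $D$ are clear.

For Haff's loss, Bartlett's decomposition gives $(T'T)_{jj}\sim\chi^2_{a_j}$ and $\E(T'T)_{ij}^2=a_j$ for $i<j$. With $e_j=1-d_1-\dots-d_j$, the risk is
\begin{align*}
&p+\sum_ja_j(a_j+2)d_j^2+2\sum_{i<j}a_jd_id_j-2\sum_ja_jd_j\\
&\qquad=p-a_1+\sum_ja_j(a_j+1)(e_{j-1}-e_j)^2+2\sum_{1\le j<p}e_j^2+a_pe_p^2.
\end{align*}
At the minimum, $(a_p+1)d_p=e_p$ and
\begin{equation}\label{eq:foc}
a_j(a_j+1)d_j=a_{j+1}(a_{j+1}+1)d_{j+1}+2e_j,\qquad j<p.
\end{equation}
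By backward induction all $d_j$ and $e_j$ are positive multiples of $e_p$. They are positive because $e_0=1$. Let $y_j=(a_j+1)d_j/e_j$. Then $y_p=1$, and with $a=a_{j+1}$,
\[
(a+2)y_j=2+\frac{ay_{j+1}}{1+y_{j+1}/(a+1)}.
\]
If $y_{j+1}\in[2/3,1]$, the last fraction lies in $[2a/3-4/9,\,a]$, and so $y_j\in[2/3,1]$. Hence $1\ge e_j\ge\prod_i(1+1/(a_i+1))^{-1}\ge e^{-c/(1-c)}$, which gives the bounds on $nd_j$. By \eqref{eq:foc},
\[
a_j(a_j+1)(d_{j+1}-d_j)=(4y_{j+1}-2)e_{j+1}\ge\kappa.
\]

For either choice of $D$, the Stein loss of $TDT'$ is at least $\sum_{i>j}d_jT_{ij}^2\ge(\kappa/n)\chi^2_{p(p-1)/2}$. This is at least $\kappa v$ except with probability $e^{-p(p-1)/32}\le\tau^{200}$. On $\{\zeta\le b\}$ the eigenvalues $x$ of $TDT'$ are at least $\kappa/b$. Since $(x-1)^2\ge x(x-1-\log x)$, the bound for Haff's loss follows.
\end{proof}

From now on $\cU=\{U=U':0\le U\le bI\}$.

\begin{proof}[\bf Proof of Proposition \ref{prop:GAIN}]
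Lemma \ref{lem:TRI} gives $M\ge\kappa v$. The loss of $S$ is $\|\xi\|^2$ or $\ell\le\op{A^{-1}}\|\xi\|^2$, so $M\le Cv$.

Let $V$ be the orthogonal factor in the Gram--Schmidt decomposition of $g'\Gamma$. Then $\hat\Sigma_\Gamma=gU_\Gamma g'$, where
\[
U_\Gamma=nVDV'=nd_pI-\sum_{k<p}n(d_{k+1}-d_k)\Pi_k\in\cU
\]
and $\Pi_k$ projects onto the first $k$ columns of $g'\Gamma$. Write $\Pi_k^1$ and $\Pi_k^2$ for the projections given by $\Gamma_1$ and $\Gamma_2$. For $k\le k'$,
\[
\langle\Pi_k^1-\Pi_k^2,\Pi_{k'}^1-\Pi_{k'}^2\rangle=2k-\tr(\Pi_k^1\Pi_{k'}^2)-\tr(\Pi_k^2\Pi_{k'}^1)\ge0.
\]
Thus $\|U_{\Gamma_1}-U_{\Gamma_2}\|^2\ge\kappa n^{-2}\|\Pi_k^1-\Pi_k^2\|^2$ for each $k$.

Condition on $g$ and work in an eigenbasis of $g'g$. The range of $\Pi_k$ is $\diag(l)^{1/2}\mathcal V$ for a uniformly distributed $k$-dimensional subspace $\mathcal V$. By sign symmetry $\E[\Pi_k\mid g]$ is diagonal, say with entries $h_i$. So
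\[
\E\big[\|\Pi_k^1-\Pi_k^2\|^2\mid g\big]=2\sum_ih_i(1-h_i).
\]
The space $\mathcal V$ contains a unit vector $x$ supported on coordinates $k,\dots,p$, uniformly distributed up to sign. Hence
\[
(\Pi_k)_{kk}\ge\frac{l_kx_k^2}{\sum_il_ix_i^2}\ge x_k^2,\qquad h_k\ge\frac1p.
\]
Likewise $\mathcal V^\perp$ contains a uniform unit vector $y$ supported on coordinates $1,\dots,k+1$, and $\diag(l)^{-1/2}y$ is in the kernel of $\Pi_k$. Hence
\[
1-(\Pi_k)_{kk}\ge\frac{y_k^2/l_k}{\sum_iy_i^2/l_i}\ge\frac{l_{k+1}}{l_k}y_k^2,\qquad1-h_k\ge\frac{l_{k+1}}{p\,l_k}.
\]
The best $k$ gives $\E[\|U_{\Gamma_1}-U_{\Gamma_2}\|^2\mid g]\ge\kappa n^{-4}\omega(S)$.

On $\{\zeta\le b\}$, the Hessian of either loss on $\cU$ is at least $b^{-2}$. Therefore
\[
M-R(\bar\Sigma,\Sigma)\ge\frac1{8b^2}\E\big[\1{\zeta\le b}\,\|U_{\Gamma_1}-U_{\Gamma_2}\|^2\big],
\]
and \eqref{eq:omega} completes the proof.
\end{proof}

\begin{lem}\label{lem:CLIP}
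For $U\ge0$ and either loss, $L(U\wedge b)\le L(U)+p\zeta\1{\zeta>b}$.
\end{lem}

\begin{proof}[\bf Proof]
In an eigenbasis of $U$ the two losses are
\[
\sum_i(u_iA_{ii}-1)^2+\sum_{i\ne j}u_iu_jA_{ij}^2,\qquad\sum_i(u_iA_{ii}-\log u_i)-\log\det A-p.
\]
Lowering $u_i$ to $b$ increases neither if $bA_{ii}\ge1$. Otherwise $\zeta>b$, and the increase is at most $1$ or $\log(1/(bA_{ii}))$ respectively. Both are at most $\zeta$.
\end{proof}

We now set up the Bayes problem. Let $\Sigma$ be drawn from a finitely supported prior, whose support is divided into two classes with masses $w_0,w_1>0$. Let $B\in\{0,1\}$ be the class of $\Sigma$. Expectations are now over the joint law, under which $A$ is independent of $\Sigma$. Write
\begin{gather*}
\theta_j=\PP(B=j\mid g),\qquad\E_j=\E[\,\cdot\mid g,B=j],\qquad Q=\log(1/\theta_B),\\
\xi_j=\E_j\xi,\qquad A_j=I+\xi_j,\qquad\bar\xi=\theta_0\xi_0+\theta_1\xi_1,\qquad G=\xi_1-\xi_0.
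\end{gather*}
Let $U_j=U_j(g)$ minimize $\rho_j(U)=\E_jL(U)$ over $\cU$. The cost of using the rule for class $j$ on the other class is measured by
\[
\Delta_j=\E\big[\theta_0\theta_1\{\rho_{1-j}(U_j)-\rho_j(U_j)\}\big].
\]

For symmetric $H$ let $\partial_HF(g)=\frac d{dt}F(ge^{tH})|_{t=0}$. These flows preserve Haar measure. So $\int\partial_HF=0$ whenever $F$ is locally Lipschitz and both $F$ and $\partial_HF$ are integrable. This is a form of the Stein--Haff identity \citep{Haff79}. From \eqref{eq:dens},
\begin{gather}
\partial_HA=HA+AH,\qquad\partial_H\log f_\Sigma=-n\langle H,\xi\rangle,\notag\\
\partial_H\E_jF=\E_j\partial_HF-n\E_j\big[\langle H,\xi-\xi_j\rangle F\big].\label{eq:diff}
\end{gather}
If $f$ is the marginal density of $g$, it also follows that
\begin{equation}\label{eq:score}
\partial_H\log f=-n\langle H,\bar\xi\rangle,\qquad\partial_H\log\theta_j=-n\langle H,\xi_j-\bar\xi\rangle.
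\end{equation}
Fix an orthonormal basis $(H_a)$ of the symmetric matrices and write $\partial_a=\partial_{H_a}$. For symmetric $U$,
\begin{equation}\label{eq:basis}
\sum_aH_aUH_a=\tfrac12\{\tr(U)I+U\}.
\end{equation}

\begin{lem}\label{lem:INFO}
$\E[\theta_0\theta_1\|G\|^2]=\E[QJ]$.
\end{lem}

\begin{proof}[\bf Proof]
The variable $Q$ has all moments, because $\E[Q^k\mid g]$ is bounded. For each $\Sigma$ in the support we may therefore integrate $\sum_a\partial_a(f_\Sigma Q\langle H_a,\xi\rangle)$ to zero. Averaging over $\Sigma$ and using \eqref{eq:score} and \eqref{eq:basis},
\[
0=\E\big[n\langle\xi_B-\bar\xi,\xi\rangle+Q(p+1)\tr A-nQ\|\xi\|^2\big].
\]
Thus $\E[QJ]=\E\langle\xi_B-\bar\xi,\xi\rangle=\E\|\xi_B-\bar\xi\|^2=\E[\theta_0\theta_1\|G\|^2]$.
\end{proof}

The variable $J$ is of order $v/p$, while the risks are of order $v$. This is where high dimension helps. The next lemma passes from posterior means to risks.

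\begin{lem}\label{lem:RULE}
Let $\Lambda=\E_0\zeta^5+\E_1\zeta^5$. Under either loss and for $j=0,1$,
\[
|\Delta_j|\le C\E\Big[\theta_0\theta_1\Lambda\Big(\sqrt v\,\|G\|+\frac{v\sqrt s}p\Big)\Big].
\]
\end{lem}

\begin{proof}[\bf Proof]
Write $U=U_j$. We use repeatedly that $\zeta\ge1$ and $\E_j\zeta^k\,\E_j\zeta^{k'}\le\E_j\zeta^{k+k'}$.

\smallskip
\noindent\textit{Stein's loss.} Here $U=A_j^{-1}\wedge b$, so $\|U-I\|\le\op{A_j^{-1}}\|\xi_j\|\le\Lambda\sqrt v$. The claim follows from
\[
\rho_1(U)-\rho_0(U)=\langle U-I,G\rangle+(\E_1-\E_0)(\ell-\E\ell).
\]

\smallskip
\noindent\textit{Haff's loss: regularity of $U$.} The gradient of $\rho_j$ at $V$ is $2\Phi(g,V)$, where $\Phi(g,V)=\E_j(AVA-A)$. With $\alpha(g)=1/\E_j\zeta^2\le\E_j\lambda_p(A)^2$,
\[
\langle\Phi(g,V)-\Phi(g,\tilde V),V-\tilde V\rangle\ge\alpha(g)\|V-\tilde V\|^2.
\]
The minimizer satisfies $\langle\Phi(g,U),V-U\rangle\ge0$ for all $V\in\cU$. Taking $V=I$ gives
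\begin{equation}\label{eq:UI}
\|U-I\|\le\alpha^{-1}\|\E_j(A\xi)\|\le\Lambda\sqrt v.
\end{equation}
Adding the optimality conditions at two points $g$ and $\tilde g$ gives
\[
\|U(\tilde g)-U(g)\|\le\alpha(\tilde g)^{-1}\|\Phi(\tilde g,U(g))-\Phi(g,U(g))\|.
\]
So $U$ is locally Lipschitz. Let $\Psi(H)$ be $\partial_H\Phi(g,V)$ evaluated at $V=U(g)$. Wherever $U$ is differentiable, $\|\partial_HU\|\le\alpha^{-1}\|\Psi(H)\|$ for all $H$. Both $\partial_HU$ and $\Psi(H)$ are linear in $H$. Hence there is a linear map $\mathcal T$ on symmetric matrices, depending only on $g$, with
\[
\partial_HU=\mathcal T\Psi(H),\qquad\op{\mathcal T}\le\alpha^{-1}.
\]
(Define it by this formula on the range of $\Psi$, and as zero on the orthogonal complement.)

By \eqref{eq:diff},
\[
\Psi(H)=\Psi_0(H)-n\E_j\big[\langle H,\xi-\xi_j\rangle Y\big],
\]
where $\Psi_0$ is linear with $\op{\Psi_0}\le C\E_j\zeta^2$, and
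\[
Y=AUA-A-(U-I)=\xi UA+U\xi-\xi,\qquad\|Y\|\le C\zeta^2\sqrt v.
\]
Subtracting $U-I$ is allowed because $\E_j(\xi-\xi_j)=0$. We need only one contraction of the derivative of $U$, namely
\[
N:=\frac1n\sum_a(\partial_aU)H_a=\frac1n\sum_a\mathcal T\Psi_0(H_a)\,H_a-\E_j\big[\mathcal T(Y)(\xi-\xi_j)\big].
\]
The last term is an average of ordinary matrix products. Its norm is at most $\alpha^{-1}\E_j[\|Y\|\op{\xi-\xi_j}]\le C\Lambda\sqrt v$. For any linear map $\mathcal S$ and any matrix $K$, Cauchy--Schwarz and \eqref{eq:basis} give
\[
\Big|\sum_a\langle\mathcal S(H_a),KH_a\rangle\Big|\le\op{\mathcal S}\Big(\frac{p(p+1)}2\cdot\frac{p+1}2\Big)^{1/2}\|K\|.
\]
Thus $\|\sum_a\mathcal S(H_a)H_a\|\le p^{3/2}\op{\mathcal S}$. Since $p^{3/2}/n\le\sqrt v$, we conclude that
\begin{equation}\label{eq:N}
\|N\|\le C\Lambda\sqrt v.
\end{equation}

\smallskip
\noindent\textit{Haff's loss: integration by parts.} Apply \eqref{eq:diff} to $F=\xi$ and use \eqref{eq:basis}. For $i=0,1$,
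\begin{align*}
\E_i\tr(U\xi U\xi)&=\tr(U\xi_iU\xi_i)+\frac{\tr(U)\tr(UA_i)+\tr(U^2A_i)}n\\
&\qquad-\frac1n\sum_a\tr(UH_aU\,\partial_a\xi_i).
\end{align*}
Since $L(U)=\|U-I\|^2+2\tr\{(U-I)U\xi\}+\tr(U\xi U\xi)$, this gives
\begin{align*}
\rho_1(U)-\rho_0(U)&=2\tr\{(U-I)UG\}+\tr\{U(\xi_0+\xi_1)UG\}\\
&\qquad+\frac{\tr(U)\tr(UG)+\tr(U^2G)}n-\frac1n\sum_a\tr(UH_aU\,\partial_aG).
\end{align*}
Integrate against $\psi=\theta_0\theta_1f$, and move $\partial_a$ off $G$. By \eqref{eq:score}, $\partial_H\log\psi=-n\langle H,\xi_0+\xi_1-\bar\xi\rangle$. Every term involved is at most a constant depending on $n$ times $\psi(\E_0\zeta^{10}+\E_1\zeta^{10})$, which is integrable. We obtain
\begin{align*}
|\Delta_j|=\Big|\E\Big[\theta_0\theta_1\Big(&2\tr\{(U-I)UG\}+\tr(U\bar\xi UG)\\
&+\frac{\tr(U)\tr(UG)+\tr(U^2G)}n+2\tr(NUG)\Big)\Big]\Big|.
\end{align*}
By \eqref{eq:UI}, \eqref{eq:N} and $\op U\le b$, each of the four terms is at most $C\Lambda\sqrt v\|G\|$ in absolute value.
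\end{proof}

To prove exact minimaxity, all remainders must be proportional to the margin in Proposition \ref{prop:GAIN}. The next lemma arranges this. Put
\[
\nu=\E\omega(\Sigma),\qquad\mu=\E[\theta_0\theta_1]+\tau^{40}\nu,\qquad\epsilon_0=s^{3/4}p^{-1/2}.
\]

\begin{lem}\label{lem:BIT}
Suppose $\omega(\Sigma)\ge\tau$ on class $1$.
\begin{itemize}
\item[(i)] If $F\ge0$ and $\E[F^4\mid\Sigma]\le2\tau^{200}$, then $\E[QF]\le C\tau^{49}\nu$.
\item[(ii)] $|\Delta_0|+|\Delta_1|\le C\epsilon_0v\mu$.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof]
We have $w_1\le\nu/\tau$. By \eqref{eq:omega}, $\E\omega(S)\le C\nu$ and
\[
\E[\theta_1\omega(S)^{-3}]=\E\big[\1{B=1}\omega(S)^{-3}\big]\le C\tau^{-4}\nu.
\]
Cauchy--Schwarz gives
\begin{equation}\label{eq:root}
\E\sqrt{\theta_1}\le\E\big[\sqrt{\theta_1}/\omega(S)\big]\le C\tau^{-2}\nu.
\end{equation}
Also $\E[Q^2\mid g]=\sum_j\theta_j\log^2\theta_j\le C\sqrt{\theta_1}$, and $\E[\omega(S)F^2]\le\E[\omega(\Sigma)\zeta^2F^2]\le C\tau^{100}\nu$. Part (i) now follows from
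\[
\E[QF]\le\big(\E[Q^2/\omega(S)]\big)^{1/2}\big(\E[\omega(S)F^2]\big)^{1/2}.
\]

For (ii), we separate the cases where $\min(\theta_0,\theta_1)$ is above or below $\tau^{200}$, and get
\[
\E[Q\mid g]=\sum_j\theta_j\log(1/\theta_j)\le Cs\,\theta_0\theta_1+C\tau^{50}\sqrt{\theta_1}.
\]
By \eqref{eq:root}, $\E Q\le Cs\mu$. Lemma \ref{lem:INFO} and part (i) with $F=\zeta\1{\zeta>b}$ yield
\[
\E[\theta_0\theta_1\|G\|^2]\le\frac{p\sqrt s}n\E[Q\zeta]\le C\frac pns^{3/2}\mu=C\epsilon_0^2v\mu.
\]
Next, $\E(1-\theta_B)=2\E[\theta_0\theta_1]$ and $1-\theta_B\le Q$. Part (i) with $F=\zeta^{10}\1{\zeta>b}$ gives
\[
\E[\theta_0\theta_1\Lambda^2]\le2\E[(1-\theta_B)\zeta^{10}]\le C\mu.
\]
Insert these two bounds in Lemma \ref{lem:RULE}, using Cauchy--Schwarz and $\sqrt s/p\le\epsilon_0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:MAIN}]
Let $t_1(\Sigma)=(1+\epsilon)R(\hat\Sigma,\Sigma)+\tau/2$. Put $\Sigma$ in class $1$ if $\omega(\Sigma)\ge\tau$ and $t_1(\Sigma)<M$, and in class $0$ otherwise. Define the target $t$ to be $t_1$ on class $1$ and $M$ on class $0$. Then $t\le M$ everywhere, and $t\le t_1$ wherever $\omega\ge\tau$. A \emph{rule} is a measurable map $g\mapsto U(g)\in\cU$.

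\smallskip
\noindent\textit{Step 1: for every finitely supported prior, some rule has average risk at most $\E t(\Sigma)$.}
Let $\beta_j=\E[\theta_j\rho_j(U_j)]$ and $\phi=w_0M-\beta_0$. By sufficiency, $U_j$ is also optimal for class $j$ among randomized procedures with values in $\cU$. Compare $U_0$ with $\bar\Sigma$, and $U_1$ with $(g^{-1}\hat\Sigma g'^{-1})\wedge b$. Proposition \ref{prop:GAIN} and Lemmas \ref{lem:TAIL} and \ref{lem:CLIP} give
\begin{equation}\label{eq:parts}
\phi\ge\kappa\tau^4\E\big[\1{B=0}\omega(\Sigma)\big],\qquad\beta_1\le\E\big[\1{B=1}R(\hat\Sigma,\Sigma)\big]+p\tau^{200}w_1.
\end{equation}
This settles the case where the prior charges only one class. Assume it charges both.

Consider the rule $\theta_0U_0+\theta_1U_1$. By convexity its average risk is at most
\begin{equation}\label{eq:bayes}
\E\sum_{i,j}\theta_i\theta_j\rho_i(U_j)=\beta_0+\beta_1+\Delta_0+\Delta_1.
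\end{equation}
We bound $\Delta_0+\Delta_1$ by a small multiple of $\phi+\beta_1$. The idea is that wherever the classes can be confused, either class $1$ has a large posterior risk or class $0$ has room to spare.

The estimator \eqref{eq:tri} corresponds to a rule with constant risk $M$. Hence $\phi=\E[\theta_0\{\E_0L_T-\rho_0(U_0)\}]$, with a nonnegative integrand. Since $\rho_0(U_0)\le\rho_0(U_1)$,
\begin{align*}
\phi+\beta_1&\ge\E\big[\theta_0\theta_1\{\E_0L_T-\rho_0(U_0)+\rho_1(U_1)\}\big]\\
&\ge\E\big[\1{B=0}\theta_1L_T\big]-\Delta_1\\
&\ge\kappa v\big(\E[\theta_0\theta_1]-\E\big[Q\1{L_T<\kappa v}\big]\big)-\Delta_1.
\end{align*}
By Lemmas \ref{lem:TRI} and \ref{lem:BIT}, and $v\le1/\tau$, the right side is at least $(\kappa-C\epsilon_0)v\mu-C\tau^{39}\nu$. We have $\epsilon_0\le1/C_0$. For large $C_0$ it follows that $v\mu\le C(\phi+\beta_1+\tau^{39}\nu)$, and then, by Lemma \ref{lem:BIT}(ii), that
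\[
\Delta_0+\Delta_1\le\frac\epsilon2(\phi+\beta_1+\tau^{39}\nu).
\]
So \eqref{eq:bayes} is at most
\[
w_0M-\phi/2+(1+\epsilon)\beta_1+\tau^{39}\nu.
\]
Now use \eqref{eq:parts} and $\nu\le\E[\1{B=0}\omega(\Sigma)]+w_1$. For large $n$ we have $\tau^{39}\le\kappa\tau^4/2$ and $\tau^{39}+2p\tau^{200}\le\tau/2$. The last display is therefore at most $\E t(\Sigma)$.

\smallskip
\noindent\textit{Step 2: one rule has risk at most $t(\Sigma)$ at every $\Sigma$.}
The rules form a closed, bounded, convex subset of $L^2(f_I)$, which is therefore weakly compact. For each $\Sigma$, the sublevel sets of the risk are convex. They are norm closed by Fatou's lemma, because the densities \eqref{eq:dens} are all positive. Hence they are weakly closed.

Take a finite set of covariance matrices. The vectors that dominate, coordinatewise, the risk vector of some rule form a nonempty convex set, which is closed by compactness. If the vector of targets were outside it, a strictly separating hyperplane would have nonnegative coefficients. These would define a prior contradicting Step 1. So any finite number of the constraints can be met, and by compactness all of them can.

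\smallskip
\noindent\textit{Step 3.} With $U$ the rule from Step 2, set
\[
\tilde\Sigma=\E\big[(1-\tau^3)\,gU(g)g'+\tau^3\bar\Sigma\bigm|S\big].
\]
This is positive definite. By convexity its risk is at most $(1-\tau^3)t(\Sigma)+\tau^3R(\bar\Sigma,\Sigma)$. Proposition \ref{prop:GAIN} gives \eqref{eq:safe}, and $\tau^3M\le\tau/2$ gives \eqref{eq:match}. If $\hat\Sigma$ is orthogonally equivariant, both bounds are orthogonally invariant. They then persist when $\Gamma'\tilde\Sigma(\Gamma S\Gamma')\Gamma$ is averaged over Haar measure.
\end{proof}

\subsection{Proofs for Section \ref{sec:P}}

In this subsection constants may depend on $n$ and $p$.

\begin{proof}[\bf Proof of Proposition \ref{prop:NET}]
Use the $GL_p$-invariant metric $d(\Sigma_1,\Sigma_2)=\op{\log(\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2})}$. Let $\Theta$ be a maximal $r$-separated set, and let $\hat\Sigma$ be a point of $\Theta$ nearest to $S$. If $\Sigma\in\Theta$, then $d(\hat\Sigma,\Sigma)\le2d(S,\Sigma)$, and the loss is at most
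\[
p\,e^{4d(S,\Sigma)}\1{d(S,\Sigma)\ge r/2}.
\]
The law of $d(S,\Sigma)$ does not depend on $\Sigma$, and $e^{4d(S,\Sigma)}$ is integrable by (G1) and (G2). So the risk is at most $\eta$ on $\Theta$ when $r$ is large.

Suppose $\tilde\Sigma$ is minimax with risk at most $M-2\delta$ on $\Theta$, where $\delta>0$. Given $\delta'>0$, there is $r'>0$ such that $d(\Sigma,\Sigma_1)<r'$ implies
\[
f_{\Sigma_1}\le f_\Sigma+\delta'f_{2\Sigma},\qquad L(\cdot,\Sigma_1)\le(1+\delta')L(\cdot,\Sigma)+\delta'.
\]
Also $L(\cdot,\Sigma)\le C\{1+L(\cdot,2\Sigma)\}$. These statements are elementary for $\Sigma=I$, and follow in general by invariance. Since the risk of $\tilde\Sigma$ is at most $M$ everywhere, they give $R(\tilde\Sigma,\Sigma_1)\le R(\tilde\Sigma,\Sigma)+C\delta'$. Hence for some $r'>0$ the risk is at most $M-\delta$ within distance $r'$ of $\Theta$.

Let $\mathcal G$ be the group of lower triangular matrices with positive diagonal, and let $F=\{h\in\mathcal G:d(hh',\Theta)<r'\}$. The compact set $\{h:d(hh',I)\le r\}$ is covered by finitely many right translates of $\{h:d(hh',I)<r'\}$. By maximality of $\Theta$, we get $\mathcal G=Fh_1\cup\dots\cup Fh_k$ for some $h_1,\dots,h_k$.

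We now use the Hunt--Stein theorem in the form that proves \eqref{eq:tri} minimax \citep{Kiefer57,BondarMilnes81}. There are probability measures $\pi_i$ on $\mathcal G$ such that $\pi_i(Eh)-\pi_i(E)\to0$ for all Borel sets $E$ and all $h$, and such that every estimator satisfies
\[
\limsup_i\int R(\tilde\Sigma,hh')\,d\pi_i(h)\ge M.
\]
The first property gives $\liminf_i\pi_i(F)\ge1/k$. The left side is then at most $M-\delta/k$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:SING}]
We may condition on the data matrix $X$ and assume $\hat\Sigma$ is nonrandomized, because a vector in the kernel of the conditional mean is almost surely in the kernel of $\hat\Sigma$.

Let $\Sigma_{x,t}=I-(1-t)xx'$ for a unit vector $x$ and $0<t<1$. The number $x'\hat\Sigma x/t$ is a diagonal entry of $\Sigma_{x,t}^{-1/2}\hat\Sigma\Sigma_{x,t}^{-1/2}$ in a suitable basis. Bounded Haff risk therefore gives $\E_{\Sigma_{x,t}}[x'\hat\Sigma x]=O(t)$, uniformly in $x$. Average over the sphere and change measure to $\Sigma=I$:
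\[
\E_I\int t^{-n/2}\exp\Big\{-\frac{1-t}{2t}|Xx|^2\Big\}\,x'\hat\Sigma x\,dx=O(t).
\]
Almost surely $\ker X$ meets the sphere in a subsphere of codimension $n$. By Laplace's method, as $t\to0$ the inner integral tends to a positive multiple of $\tr(P\hat\Sigma)$, where $P$ projects onto $\ker X$. Fatou's lemma gives $\tr(P\hat\Sigma)=0$, and so $\hat\Sigma P=0$, almost surely. Thus $\hat\Sigma\Sigma^{-1}$ has at least $p-n$ zero eigenvalues, each of which contributes $1$ to the loss.
\end{proof}

\subsection{Proofs for Section \ref{sec:A}}

\begin{proof}[\bf Proof of Proposition \ref{prop:SPIKE}]
A spiked matrix of rank $r\le p-2$ has $\omega=1$. By Theorem \ref{thm:MAIN} with $s=\log n$, it suffices to bound the risk of $\hat\Sigma$. Scale so that $\sigma^2=1$, and put $\gamma=\sqrt{p/n}$.

We always have $(a_-/a_+)S\le\hat\Sigma\le(a_+/a_-)S$, so the loss is at most $Cp\zeta^2$. By (G1), the event $a_-I\le A\le a_+I$ fails with probability at most $2e^{-\kappa p}$. Its complement thus contributes at most $C/n$ to the risk. Work on this event. All eigenvalues of $\hat\Sigma\Sigma^{-1}$ lie in $[e^{-C\gamma},e^{C\gamma}]$, so each contributes at most $C\gamma^2$ to the loss. This proves the claim for $r>p/2$.

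Let $r\le p/2$. For $i>r$ we have $l_i\in[a_-,a_+]$. Hence $\hat r\le r$, and $|l_i-1|\le C\gamma$ for all $i>\hat r$. Let $S_0$ be the compression of $S$ to the $(p-r)$-dimensional noise eigenspace of $\Sigma$. Its eigenvalues lie in $[a_-,a_+]$, and Cauchy interlacing gives
\[
\tr S_0-r(a_+-a_-)\le\sum_{i>r}l_i\le\tr S_0.
\]
It follows that $p|\hat\sigma^2-1|\le2|\tr S_0-(p-r)|+Cr\gamma$.

The matrix $\hat\Sigma\Sigma^{-1}$ acts as $\hat\sigma^2$ on a subspace of codimension at most $2r$. So the loss is at most $Cr\gamma^2+Cp(\hat\sigma^2-1)^2$. Since $\tr S_0$ has mean $p-r$ and variance $2(p-r)/n$, the risk is at most $C(r\gamma^2+1/n)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:ALG}]
Here $C$ and $\kappa$ depend on $c_1$ and $c$, and $u$ is chosen small afterwards. We have $p/(n-m)\le2c/(1+c)<1$, and $M\ge\kappa p$ by Proposition \ref{prop:GAIN}. Let $\check L$, $L_1$ and $L_2$ be the losses of $\check\Sigma$, $\hat\Sigma_{\Gamma_1}$ and $\hat\Sigma_{\Gamma_2}$. Let $\mathcal E$ be the event that
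\begin{itemize}
\item[(a)] the eigenvalues of $\Sigma^{-1}S$ and of $\Sigma^{-1}S_1$ lie in $[1/C,C]$;
\item[(b)] $|\hat L-\check L|\le uM$;
\item[(c)] $|L_i-M|\le uM$ for $i=1,2$.
\end{itemize}
We claim that $\PP(\mathcal E^c)=O(n^{-k})$ for every $k$, uniformly in $\Sigma$ and $\hat\Sigma$.

For (a) this follows from (G1). For (b), condition on a first sample that satisfies (a). The held-out vectors $\check\Sigma^{-1/2}X_i$ are then normal, with a covariance matrix $\Omega$ whose spectrum lies in $[u^2,u^{-2}]$. By \citet[Theorem 1 and the variance bound in its proof]{KongValiant17}, the statistic $\binom mk^{-1}\tr(K_+^{k-1}K)$ is unbiased for $\tr\Omega^k$, and its relative standard deviation is $O(n^{-1/4})$ for fixed $k$ when $m$ and $p$ are of order $n$. It is a Gaussian polynomial of degree $2k$, so by hypercontractivity the same order holds in every fixed $L^q$. The polynomial approximation adds an error of at most $u^2p\le uM/2$. Markov's inequality proves the claim for (b).

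For (c), take $\Sigma=I$. The Bartlett entries of $T$ are $1$-Lipschitz functions of independent Gaussian vectors. The gradient of the loss in $T$ is the lower triangular part of $4(TDT'-I)TD$ or of $2TD-2\diag(1/T_{jj})$. Its norm has bounded moments of each fixed order. By (G3) so does $L_i-M$, while $M\ge\kappa p$. The claim follows.

Next, on (a) we have
\begin{equation}\label{eq:trunc}
\check L\le(1+Cu)L(\hat\Sigma,\Sigma).
\end{equation}
Indeed, the formulas in the proof of Lemma \ref{lem:CLIP} show that truncation from above increases neither loss, and that truncation from below does not increase Stein's loss. For Haff's loss $L$, raising $k$ eigenvalues to $u$ changes $\sqrt L$ by at most $Cu\sqrt k$. Before they are raised, the estimate times $\Sigma^{-1}$ has $k$ eigenvalues below $Cu\le1/2$, so $k\le4L$. This proves \eqref{eq:trunc}.

Let $\mathcal A$ be the event that $\check\Sigma$ is returned, and put $e=\E[\check L\,\1{\mathcal A\setminus\mathcal E}]$. The variable $\check L/p$ has bounded fourth moment, since $uS_1\le\check\Sigma\le S_1/u$. By \eqref{eq:omega}, $\1{\mathcal A}\le n^2\omega(S)\le n^2\zeta^2\omega(\Sigma)$. H\"older's inequality then gives $e\le n^{-5}\omega(\Sigma)$ for large $n$.

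The loss of $\bar\Sigma$ is at most $(L_1+L_2)/2$, which has mean $M$. On $\mathcal A\cap\mathcal E$ we have $\check L\le(1-2u)M\le(L_1+L_2)/2-uM$. This and Proposition \ref{prop:GAIN} give the two bounds
\begin{align*}
R(\tilde\Sigma,\Sigma)&\le M-uM\PP(\mathcal A\cap\mathcal E)+e,\\
R(\tilde\Sigma,\Sigma)&\le M-\kappa n^{-4}\omega(\Sigma)+M\PP(\mathcal A\cap\mathcal E)+e.
\end{align*}
Adding $u$ times the second to the first, we obtain for large $n$
\[
R(\tilde\Sigma,\Sigma)\le M-\Big(\frac{\kappa u}{1+u}n^{-4}-n^{-5}\Big)\omega(\Sigma)<M.
\]

Finally let $\omega(\Sigma)\ge1/n$. Then $\omega(S)\ge n^{-2}$ on $\mathcal E$. On $\mathcal E\setminus\mathcal A$ we therefore have $\check L\ge(1-4u)M$, while the loss of $\bar\Sigma$ is at most $(1+u)M$. By \eqref{eq:trunc}, the loss of $\tilde\Sigma$ is at most $(1+Cu)L(\hat\Sigma,\Sigma)$ on all of $\mathcal E$. By Cauchy--Schwarz, $\mathcal E^c$ contributes at most $n^{-10}$ to the risk for large $n$. Choosing $u\le\eta/C$ completes the proof.
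\end{proof}

\end{document}
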